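# The Exact Approximability of Almost Dense Weighted Instances of MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandez de la Vega and Karpinski gave an approximation scheme for MAX-CUT on every uniformly integrable family of weight distributions. We determine the best ratio that can be guaranteed when uniform integrability fails for a share $\eta\le 1/2$ of the total weight. It is an explicit number $\alpha(\eta)$: a randomized polynomial time algorithm attains $\alpha(\eta)-\epsilon$ on every such family, and $\alpha(\eta)+\epsilon$ is Unique-Games-hard on one of them. The same number is optimal for MAX-BISECTION and MAX-DICUT, and $\alpha(\eta/3)$ is optimal for MAX-2SAT. The MAX-CUT threshold lies strictly below the one obtained by padding Goemans–Williamson hard instances with dense edges. For a fixed, sufficiently dispersed distribution of light weights together with $n^\beta$ equal heavy weights, both thresholds occur, with a jump at $\beta=1$. Hardness in this last result is under randomized reductions.

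# 1 Introduction

The approximability of MAX-CUT is understood at two extremes. On dense graphs there is a polynomial time approximation scheme (PTAS), due to Arora, Karger and Karpinski [AKK95] and Fernandez de la Vega [FV96]. On arbitrary weighted graphs, Goemans and Williamson [GW95] attain the ratio $0.878\ldots$, and any improvement is Unique-Games-hard [KKMO07], [MOO10]. Fernandez de la Vega and Karpinski [FK97] described the boundary of the first regime through the empirical distribution of the weights. A uniformly integrable family of distributions, which they call *dense*, admits a PTAS. Non-dense families satisfying some growth conditions are MAX-SNP-hard, with an unspecified constant.

Our aim is to find the constant. Suppose that a share $\eta$ of the weight may lie on edges that are arbitrarily heavy compared with the mean. For $0<\eta\le1/2$ we show that the optimal ratio, with hardness based on Unique Games, is

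$$\alpha(\eta)=\min_{0\le r\le1}\ \frac{1+\eta s(r)}{1+\eta s(r)+4\eta\gamma(r)}. \tag{1}$$

Here $s(r)=\frac2\pi\arcsin r$, and $\gamma(r)$ is the probability that two standard normal variables with correlation $-r$ both fall below their $\frac r{1+r}$-quantile.

One might expect the light edges, which are easy on their own, merely to dilute the hardness of the heavy ones. Padding the instances of [KKMO07] with a complete graph gives hardness beyond

$$\alpha_0(\eta)=\min_{0\le r\le 1}\ \frac{1+\eta s(r)}{1+\eta r}, \tag{2}$$

and we know of no stronger earlier bound for MAX-CUT in this setting. We prove that $\alpha(\eta)<\alpha_0(\eta)$ throughout $(0,1/2]$. Approximate values are as follows.

| | $\eta\to0$ | $\eta=1/4$ | $\eta=1/2$ |
|---|---|---|---|
| $\alpha(\eta)$ | $1-0.228\,\eta$ | $0.952$ | $0.917$ |
| $\alpha_0(\eta)$ | $1-0.211\,\eta$ | $0.956$ | $0.923$ |

The reason for the difference is that light edges can reward an unbalanced cut of the heavy graph, and unbalanced cuts are harder to approximate. In the same range of $\eta$, the number $\alpha(\eta)$ is also optimal for MAX-BISECTION and MAX-DICUT. On unrestricted instances, by contrast, MAX-DICUT is strictly harder than MAX-CUT under the Unique Games Conjecture [BHPZ23], and [BHPZ25] gives evidence that MAX-BISECTION is too.

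We build on several earlier works. The heavy part of our hard instances is the graph of Austrin, Khot and Safra [AKS11], in the form that Austrin and Stanković [AS19] use for cardinality constraints. Holding a bias in place by linear terms goes back to Austrin's work on MAX-2SAT [Au07]. Our algorithm uses the conditioning method of [BRS11] and [RT12] and the rounding of Raghavendra and Tan [RT12]; shrinking the biases before rounding appears in [ABG16]. The new ingredients are a dense gadget, a mixture of two roundings that matches it exactly, and an inequality identifying the worst pair of bits. Related extremal problems have been treated by computer [RT12], [BHZ24], whereas ours can be checked by hand. Other structural restrictions of MAX-CUT are studied in [FLP16] and [GHLMM26].

The paper is organized as follows. Section 2 defines the defect of a family, and Section 3 gives the properties of the function (1). The algorithm is in Section 4 and the matching lower bound in Section 5. Section 6 treats instances whose weights are prescribed completely, and Section 7 lists open problems. Two analytic lemmas are proved in the Appendix.

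# 2 Definition of the Defect of a Family

An instance has $n$ vertices and non-negative weights $w_{uv}$ on the $N=\binom n2$ pairs, scaled to have sum 1. Its distribution function (d.f.) is the empirical d.f. of the numbers $Nw_{uv}$, which has mean 1. The instances of a family $\mathcal F$ are all those whose d.f. belongs to $\mathcal F$. For MAX-DICUT and MAX-2SAT (with two distinct variables in each clause), $w_{uv}$ is the total weight of the arcs or clauses on the pair $uv$.

**Definition 1** *The defect of $\mathcal F$ is*
$$\lim_{K\to\infty}\ \sup_{F\in\mathcal F}\int_{(K,\infty)}y\,dF(y).$$

The integral is the total weight of the pairs with $w_{uv}>K/N$. Defect 0 is the density condition (ii) of [FK97, Theorem 1].

A task is *UG-hard* if, for some $\delta>0$, it is the target of a polynomial time reduction from distinguishing Unique Games of value at least $1-\delta$ from those of value at most $\delta$. A proof of Khot's Unique Games Conjecture [Kh02] has been announced in [OAI26]. Granting it, "UG-hard" may be read as "NP-hard".

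**Definition 2** *A problem has threshold $\alpha$ on a set of instances if, for every $\epsilon>0$, a randomized polynomial time algorithm has expected ratio at least $\alpha-\epsilon$ on that set, and ratio $\alpha+\epsilon$ is UG-hard there.*

# 3 The Threshold Function

Let $\Phi$ be the standard normal d.f., and let $G,G'$ be standard normal with correlation $\rho$. Put
$$\Gamma_\rho(p,q)=\Pr[G\le\Phi^{-1}(p),\ G'\le\Phi^{-1}(q)].$$
We use three classical facts.

(G1) The derivative of $\Gamma_\rho(\Phi(h),\Phi(k))$ in $\rho$ is the density of $(G,G')$ at $(h,k)$.

(G2) The correlation between a function of $G$ and a function of $G'$ is at most $|\rho|$ in absolute value.

(G3) $E[\operatorname{sgn}G\operatorname{sgn}G']=s(\rho)$.

In this notation $\gamma(r)=\Gamma_{-r}(\frac r{1+r},\frac r{1+r})$, and

$$\alpha(\eta)=\frac1{1+\theta(\eta)},\qquad \theta(\eta)=\max_{0\le r\le1}\frac{4\eta\gamma(r)}{1+\eta s(r)}. \tag{3}$$

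Fix $0<r<1$, and put $b=\frac{1-r}{1+r}$ and $\kappa=b^{-1/2}$. For $x=2\Phi(a)-1$, let $Q(x)=Q_r(x)$ be the probability that exactly one of two standard normal variables with correlation $-r$ is below $a$. Then $Q$ is even, and

$$Q(x)=1-x-2\Gamma_{-r}\!\left(\tfrac{1-x}2,\tfrac{1-x}2\right),\qquad Q(0)=\tfrac{1+s(r)}2,\qquad Q(b)=1-b-2\gamma(r). \tag{4}$$

Let $g=Q(0)-Q$. Differentiation gives

$$g'(x)=2\Phi(\kappa a)-1,\qquad g''(x)=\kappa e^{-(\kappa^2-1)a^2/2}. \tag{5}$$

In particular $Q$ is concave and 1-Lipschitz. The first lemma supplies the weights of our gadget.

**Lemma 1** *Put $\lambda=g'(b)$ and $\mu=\lambda b-g(b)$. Then $0<\lambda\le\sqrt b$ and $0\le\mu\le\lambda b/2$. Moreover*

$$Q(x)+\lambda xz-\mu z^2\le\frac{1+s(r)}2\quad\text{for all }x,z\in[-1,1], \tag{6}$$

$$(1-b)+\lambda b-\mu=\frac{1+s(r)}2+2\gamma(r). \tag{7}$$

PROOF By (5), $g'$ is increasing and concave on $[0,1]$, with $g'(0)=0$ and $g''(0)=\kappa$. Hence $\lambda\le\kappa b=\sqrt b$ and $\lambda b/2\le g(b)\le\lambda b$. Concavity also gives $g'(zt)\ge zg'(t)$, so $g(zt)\ge z^2g(t)$ for $z,t\in[0,1]$. Convexity of $g$ gives $g(t)\ge\lambda t-\mu$.

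Inequality (6) says that $g(x)\ge\lambda xz-\mu z^2$. This is trivial if $xz\le0$, so by symmetry let $x,z>0$. If $x\le z$, then
$$g(x)\ge z^2g(x/z)\ge\lambda xz-\mu z^2.$$
The case $z<x$ follows from the case $z=x$, because $2\mu\le\lambda$ makes the right side increasing in $z\in[0,x]$. Finally, the left side of (7) is $1-b+g(b)$, and (4) evaluates it. □

Let $x,y$ be non-constant $\pm1$ random variables with $\Pr[x=1]=p$, $\Pr[y=1]=q$ and correlation $\rho$. Define their *loss* by
$$L=\Gamma_\rho(p,q)-\Pr[x=y=1].$$
If $x,y$ are replaced by thresholded $\rho$-correlated normal variables with the same marginals, then $E[xy]$ increases by $4L$.

**Lemma 2 (Two-Bit Lemma)** *Let $0<\eta\le1/2$ and $\theta=\theta(\eta)$. Every such pair satisfies*
$$4L+\theta s(\rho)\le\theta/\eta.$$

**Lemma 3** *Let $0<\eta\le1/2$. The maximum in (3) is attained at some $r\in[2/3,1)$, and $\alpha(\eta)<\alpha_0(\eta)$.*

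Both lemmas are proved in the Appendix. For $r\ge2/3$ we have $b\le1/5$, so Lemma 1 gives

$$\lambda<\tfrac12,\qquad 2\lambda+2\mu\le\sqrt b\,(2+b)<1. \tag{8}$$

# 4 An Algorithm for Almost Dense Instances

**Theorem 1** *Let $0<\eta\le1/2$ and $\epsilon>0$, and let $\mathcal F$ have defect at most $\eta$. On the instances of $\mathcal F$ there are randomized polynomial time algorithms with expected ratio at least $\alpha(\eta)-\epsilon$ for MAX-CUT, MAX-BISECTION and MAX-DICUT, and at least $\alpha(\eta/3)-\epsilon$ for MAX-2SAT.*

PROOF We use the following result [RT12, Theorem 4.6 and Fact 4.3]. For each fixed $\delta>0$ one can compute in polynomial time a distribution for every pair $(x_u,x_v)$ of $\pm1$ variables, with consistent marginals, such that:

- the matrix of covariances is positive semidefinite;
- the objective, evaluated on these distributions, is at least $\mathrm{Opt}-\delta$;
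- the average of $|\mathrm{Cov}(x_u,x_v)|$ over the pairs is at most $\delta$;
- $\sum_uE[x_u]=0$, in the case of MAX-BISECTION.

Take $\delta=\tau^2$ with $\tau$ small, and flip each variable independently with probability $\tau$. The covariance matrix becomes a convex combination of itself and the identity, and every variance is now at least $2\tau$. The correlations $\rho_{uv}$ therefore have average absolute value at most $\tau$. The objective loses $O(\tau)$, and balance is preserved.

Let $(G_u)$ be standard normal variables with correlations $\rho_{uv}$. We consider two roundings.

(A) Put $X_u=1$ if and only if $G_u\le\Phi^{-1}(\Pr[x_u=1])$.

(B) Put $X_u=1$ if and only if $G_u\le0$.

Both commute with negating a variable together with its $G_u$.

Multiply the objective by 2 for cuts, and by 4 for arcs and clauses. Each constraint $e$ then has the form
$$c+(\text{linear terms})-y_uy_v,$$
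where $y_u,y_v$ are literals, $c=3$ for MAX-2SAT, and $c=1$ otherwise. Let $V_e$ be its value under the computed distribution. Let $\rho_e$ and $L_e$ be the correlation and the loss of $(y_u,y_v)$. Rounding (A) preserves marginals, so it gives $e$ the expected value $V_e-4L_e$. Rounding (B) gives it $c-s(\rho_e)$.

Put $\theta=\theta(\eta/c)$ and $\alpha=1/(1+\theta)$. Use (A) with probability $\alpha$ and (B) with probability $\alpha\theta$. The expected value of $e$ is
$$\alpha\,(V_e+c\theta-D_e),\qquad D_e=4L_e+\theta s(\rho_e).$$
Lemma 2 gives $D_e\le c\theta/\eta$. We also have $D_e\le3|\rho_e|$, since $|L_e|\le|\rho_e|/2$ by (G2), $|s(\rho_e)|\le|\rho_e|$ and $\theta\le1$.

Given $\epsilon'>0$, choose $K$ so that in every instance of $\mathcal F$ the pairs with $w_{uv}>K/N$ weigh at most $(1+\epsilon')\eta$ in total. Apply the first bound to these pairs and the second to the others:
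$$\sum_ew_eD_e\le(1+\epsilon')c\theta+3K\tau.$$
The expected objective is thus at least $\alpha\,\mathrm{Opt}-O(\epsilon'+K\tau)$, where we take $K\geq 1$. Since the rescaled optimum is at least 1, it suffices to choose $\epsilon'$ and then $\tau$ small.

For MAX-BISECTION, both roundings have $E\sum_uX_u=0$, and (G2) gives $E|\sum_uX_u|\le n\sqrt{\tau+1/n}$. Move the $j=|\sum_uX_u|/2$ vertices of least weighted degree out of the larger side. This produces a bisection and loses cut weight at most $4j/n$. The expected loss is as small as we wish for small $\tau$ and large $n$, and instances of bounded order are solved exactly. □

# 5 Hardness on Almost Dense Instances

Let $\mathcal F_\eta$ be the family of all d.f.'s $F$ of instances with $\int_{(100,\infty)}y\,dF(y)\le\eta$. Its defect is at most $\eta$.

**Theorem 2** *Let $0<\eta\le1/2$. On the instances of $\mathcal F_\eta$, the problems MAX-CUT, MAX-BISECTION and MAX-DICUT have threshold $\alpha(\eta)$, and MAX-2SAT has threshold $\alpha(\eta/3)$. The reductions are deterministic.*

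By Theorem 1, only hardness remains to be shown. Real constants in the reductions are understood to be replaced by close rational approximations, from below in the case of $\eta$.

## 5.1 The Heavy Edges

Consider weighted multigraphs $H$ of total edge weight 1, where the weight $\nu(v)$ of a vertex is half its weighted degree.

**Proposition 1** ([AS19, Theorem 3.1], extending [AKS11]) *Let $0<q\le1/2$, let $0<r<1$ satisfy $r\le q/(1-q)$, and let $\delta>0$. It is UG-hard to distinguish the following cases.*

*(i) Some set $S$ with $\nu(S)=q$ defines a cut of weight at least $2q(1-q)(1+r)-\delta$.*

*(ii) Every set $S$ spans edges of weight at least $\Gamma_{-r}(\nu(S),\nu(S))-\delta$.*

We may assume that the loops of $H$ weigh at most $\delta$. Indeed, in that construction the ends of an edge carry two strings whose coordinate pairs are independent copies of an imperfectly correlated pair of bits. A loop requires one string to be a prescribed permutation of the other. This has probability exponentially small in the length of the strings, which is the alphabet size of the Unique Game and can be taken arbitrarily large.

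Write cuts as $\pm1$ assignments, take their means with respect to $\nu$, and put $x_0=1-2q$. The cut defined by $S$ has weight $2\nu(S)$ minus twice the weight spanned by $S$. By (4), the two cases give:

(Y) Some assignment of mean $x_0$ cuts weight at least $\frac12(1+r)(1-x_0^2)-\delta$.

(N) For every $x$, every assignment of mean $x$ cuts weight at most $Q(x)+2\delta$.

We use $x_0=b$, for which $\frac12(1+r)(1-x_0^2)=1-b$. In Section 6 we also use $x_0=0$.

**Lemma 4** *Delete the loops of $H$, keeping $\nu$ unchanged. Replace each vertex by any positive number of clones, dividing vertex weights and edge weights equally among the copies. Then (Y) and (N) are preserved.*

PROOF This is clear for (Y). Given an assignment to the clones, let each vertex of $H$ independently take the value of a random one of its clones. The expected cut weight and the expected mean are those of the given assignment. Now (N) follows from the concavity of $Q$. □

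## 5.2 End of the Proof of Theorem 2

Fix $r\in[2/3,1)$, and take $H$ from Proposition 1 with $x_0=b$. Let $M\ge|V(H)|$ be a large even number. Apply Lemma 4 with $\max(1,\lceil M\nu(v)\rceil)$ clones of $v$. The resulting graph $T$ has at most $2M$ vertices, each of weight $\nu(u)\le1/M$. Add two sets $Z$ and $P$ of $M$ vertices each, and assign weights as follows.

- The edges of $T$ keep their weights, multiplied by $\eta$.
- Each pair $uv$ with $u\in T$ and $v\in Z$ gets weight $2\lambda\eta\,\nu(u)/M$.
- The pairs inside $Z$ share the weight $2\mu\eta$ equally.
- The pairs inside $P$ share the weight $R=1-\eta-(2\lambda+2\mu)\eta$ equally.

By (8) and $\eta\le1/2$ we have $R\ge0$. Finally add isolated vertices to reach $n=8M$. Every cut of the non-isolated vertices then extends to a bisection, so MAX-CUT and MAX-BISECTION have the same optimum.

The total weight lies in $[1-\delta,1]$, and $T$ carries a share at most $\eta$ of it. Every pair outside $T$ has weight at most $1/\binom M2$. For small $\delta$ and large $M$ this is less than 100 times the mean weight. So the instance, once rescaled, belongs to $\mathcal F_\eta$.

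Consider an assignment with $\nu$-mean $x$ on $T$, mean $-z$ on $Z$ and mean $y$ on $P$. Let $C$ be the weight it cuts in the graph $T$, before multiplication by $\eta$. Up to $O(1/M)$, its value is
$$\eta C+\lambda\eta(1+xz)+\mu\eta(1-z^2)+\tfrac R2(1-y^2)
=\frac{1-\eta}2+\eta\,(C+\lambda xz-\mu z^2)-\frac{Ry^2}2. \tag{9}$$

In case (Y), take $x=b$, $z=1$ and $y=0$. By (7),
$$\mathrm{Opt}\ge\tfrac12\bigl(1+\eta s(r)+4\eta\gamma(r)\bigr)-O(\delta+1/M). \tag{10}$$
In case (N), inequality (6) applies to every assignment and gives
$$\mathrm{Opt}\le\tfrac12\bigl(1+\eta s(r)\bigr)+O(\delta+1/M). \tag{11}$$
By Lemma 3 we can choose $r$ to attain the minimum in (1). This proves the theorem for MAX-CUT and MAX-BISECTION.

For MAX-DICUT, replace each edge by two opposite arcs of half the weight, which halves all values. For MAX-2SAT, replace each edge $uv$ by the clauses $u\vee v$ and $\bar u\vee\bar v$, each of half the weight. A cut of value $t$ becomes an assignment of value $(1+t)/2+O(\delta)$. Up to an arbitrarily small error, the ratio between the two cases is then
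$$\frac{3+\eta s(r)}{3+\eta s(r)+4\eta\gamma(r)}.$$
By Lemma 3 applied to $\eta/3$, some $r\in[2/3,1)$ makes this equal to $\alpha(\eta/3)$. □

# 6 Instances with Prescribed Weights

Theorem 2 concerns a worst family of given defect. We now prescribe all the weights and leave only their arrangement free.

Let $B$ be a distribution on finitely many non-negative rationals, with rational probabilities and mean $1-\eta$, where $0<\eta\le1/2$. Let $\Delta$ be its mean absolute deviation from a median. Fix a rational $\beta\in(0,2)$ and put $m=\lfloor n^\beta\rfloor$. The set $I(B,\beta)$ consists of the instances of sufficiently large even order $n$ in which, before rescaling,

- $m$ *heavy* edges have weight $\eta/m$, and
- the $N-m$ *light* edges have as weights the quantiles of $B$ at $j/(N-m)$, $1\le j\le N-m$, divided by $N$.

The limiting weight distribution $B$ and the defect $\eta$ do not depend on $\beta$, but the threshold does.

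**Theorem 3** *With hardness under randomized reductions, MAX-CUT and MAX-BISECTION on $I(B,\beta)$ have*

*(a) threshold $\alpha_0(\eta)$ if $\beta<1$;*

*(b) threshold $\alpha(\eta)$ if $\beta>1$ and $\Delta\ge2\eta$.*

For example, if $B$ is uniform on $\{0,3/2\}$, the threshold falls from about $0.956$ to about $0.952$ as $\beta$ passes 1.

We first make the heavy graph unweighted.

**Lemma 5** *Let $H$ be as in Section 5.1, with $M$ vertices. Let $n',m'$ be polynomially bounded in $M$, with $M=o(n')$, $n'=o(m')$ and $m'M^2=o(n'^2)$. In randomized polynomial time one can construct a simple graph with $n'$ vertices and $m'$ edges which, with probability $1-o(1)$, inherits (Y) or (N) from $H$. Here vertices and edges are weighted uniformly, and errors $O(\delta)$ are allowed in means and cut weights.*

PROOF Apply Lemma 4 with $n'((1-\delta)\nu(v)+\delta/M)$ clones of $v$, rounded so that the total is $n'$. Uniform means and $\nu$-means differ by $O(\delta)$, and $Q$ is 1-Lipschitz. Draw $m'$ edges independently, with probabilities proportional to their weights. By Hoeffding's inequality, with probability at least $1-2^{n'+1}e^{-2\delta^2m'}$ every cut contains its expected fraction of the draws to within $\delta$. Each draw hits a given pair with probability $O(M^2/(\delta n')^2)$. So with probability $1-o(1)$ only $o(m')$ draws are repetitions, and we replace these by arbitrary unused pairs. □

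**Proof of Theorem 3**

*Algorithms.* In case (b) use Theorem 1. In case (a) the heavy edges touch $o(n)$ vertices. Run the dense PTAS [FK97, Theorem 4] on the light edges. Then reassign the touched vertices by the algorithm of [GW95] on the heavy edges, and restore balance, if required, by moving $o(n)$ untouched vertices. The light edges lose weight $o(1)$ in these steps.

The optimum $D$ of the light edges is at least $(1-\eta)/2-o(1)$. A heavy edge whose vectors have inner product $-r$ has relaxed value $(1+r)/2$ and is cut with probability $(1+s(r))/2$. The inequality $1+\eta s(r)\ge\alpha_0(\eta)(1+\eta r)$ holds on $[0,1]$ by (2), and on $[-1,0]$ because $s(r)\ge r$ there. Consequently
$$D+\eta\,\frac{1+s(r)}2\ \ge\ \alpha_0(\eta)\Bigl(D+\eta\,\frac{1+r}2\Bigr)-o(1).$$
Averaging over the heavy edges gives the claimed ratio.

*Hardness in case (b).* Choose $r$ and $H$ as for MAX-CUT in Section 5.2. Let $n$ be a multiple of 4 of the order of a sufficiently large fixed power of $|V(H)|$. Divide the vertices into four equal sets $T^+,T^-,Z^+,Z^-$, and let $\chi_u=\pm1$ be the superscript of the set containing $u$. Apply Lemma 5 with $n'=n/4$ and $m'=\lfloor m/2\rfloor$. Put a copy of the resulting graph, made of heavy edges, on each of $T^+$ and $T^-$.

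Define $t_{uv}$ to be $\chi_u\chi_v$ times $0$, $4\lambda\eta$ or $8\mu\eta$, according as the pair has zero, one or two ends in $Z^+\cup Z^-$. By (8) and Lemma 1, $|t_{uv}|\le2\eta\le\Delta$.

Write $B=\frac12(B_++B_-)$, where $B_+$ and $B_-$ are the upper and lower halves of $B$. Their means are $1-\eta\pm\Delta$. Give each pair independently a light weight whose product with $N$ has distribution
$$\tfrac12(1+t_{uv}/\Delta)B_++\tfrac12(1-t_{uv}/\Delta)B_-.$$
This distribution has mean $1-\eta+t_{uv}$. The average of the $t_{uv}$ is $O(1/n)$, so the average of these distributions is $B$ up to $O(1/n)$.

For an assignment $f$, let $y$ be its mean over all vertices. Let $x$ and $-z$ be the means of $\chi f$ on $T^+\cup T^-$ and on $Z^+\cup Z^-$. The expected light weight cut by $f$ is
$$\frac{1-\eta}2(1-y^2)+\eta(\lambda xz-\mu z^2)+O(1/n). \tag{12}$$
As in the Averaging Lemma of [FK97], Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all $2^n$ assignments are within $o(1)$ of (12). Likewise each value of $B$ occurs with its prescribed frequency up to $o(1)$. Now discard the light weights on heavy edges, add one heavy edge if $m$ is odd, and alter $o(N)$ light weights to obtain exactly the prescribed list. Every cut changes by $o(1)$.

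In case (N), the heavy edges contribute at most $\eta Q(x)+O(\delta)$, since $Q$ is even and concave. Then (6) and (12) give the bound (11), with error $O(\delta)+o(1)$. In case (Y), use the promised assignment on $T^+$, its negation on $T^-$, and $f=-\chi$ elsewhere. This is a bisection with $x=b+O(\delta)$ and $z=1$, and it gives (10) with the same error.

*Hardness in case (a).* Take $x_0=0$, and let $r\in(0,1)$ attain the minimum in (2). With $n$ a large power as before, apply Lemma 5 with $m'=m$ and $n'=\lfloor m^{2/3}\rfloor$ to obtain the heavy edges. Draw and correct the light weights as above, this time using $B$ for every pair. They contribute $\frac{1-\eta}2(1-y^2)+o(1)$. In case (Y), the promised assignment extends to a bisection of value at least $(1+\eta r)/2-O(\delta)-o(1)$. In case (N), no cut exceeds $(1+\eta s(r))/2+O(\delta)+o(1)$. □

# 7 Summary and Conclusions

We have found, up to UG-hardness, the exact price of relaxing the density condition of [FK97] on at most half of the weight. In this range MAX-CUT, MAX-BISECTION and MAX-DICUT are equally hard.

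Our first question is the threshold for $1/2<\eta<1$. Formula (1) cannot hold throughout, since at $\eta=1$ it gives a number below $0.869$, which the Goemans–Williamson algorithm beats. Our construction eventually runs out of light weight.

A second question concerns the cases left out of Theorem 3. These are $\beta=1$, and $\beta>1$ with light weights of small dispersion.

# Appendix

**Preliminaries.** Put $\sigma(h)^2=\Phi(h)(1-\Phi(h))$. Integrating (G1) from correlation 0 to correlation 1 gives

$$\sigma(h)^2=\frac1{2\pi}\int_0^1\frac{e^{-h^2/(1+v)}}{\sqrt{1-v^2}}\,dv=\tfrac14E\,e^{-h^2Y}, \tag{13}$$

where $Y=1/(1+\sin U)\in[\frac12,1]$ and $U$ is uniform on $[0,\pi/2]$. We also have

$$\int_0^u\frac{dv}{(1+v)\sqrt{1-v^2}}=1-\sqrt{\frac{1-u}{1+u}}, \tag{14}$$

so $EY=2/\pi$.

We need one value of $\gamma$:

$$0.0555<\gamma(2/3)<0.056. \tag{15}$$

To check it, integrate (G1) over correlations $v\in[-2/3,1]$ and substitute $t=\sqrt{(1-v)/(1+v)}$. With $a=\Phi^{-1}(3/5)=0.25334\ldots$ this gives
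$$\gamma(2/3)=\frac25-\frac1\pi\int_0^{\sqrt5}\frac{e^{-a^2(1+t^2)/2}}{1+t^2}\,dt.$$
The first four terms of the exponential series contribute $1.15026$, $-0.07176$, $0.00307$ and $-0.00011$ to the integral, to five decimals. Consecutive partial sums enclose it, and (15) follows.

**Proof of the Two-Bit Lemma (Lemma 2).** If $\rho\ge0$, then $L\le0$ by (G2), and the claim follows. If $\rho=-1$, then $y=-x$ and $L=0$. So let $\rho=-r$ with $0<r<1$. We must show that
$$L\le\Lambda(r):=\frac{\theta\,(1+\eta s(r))}{4\eta}.$$

By (3), $\Lambda(r)\ge\gamma(r)$. For $r\le2/3$, using $\eta\le1/2$, (15) and $s(2/3)<0.465$, we also get
$$\Lambda(r)\ge\gamma(2/3)\,\frac{1+\eta s(r)}{1+\eta s(2/3)}\ge\gamma(2/3)\,\frac{1+s(r)/2}{1+s(2/3)/2}>0.045\,(1+r/\pi).$$
Since $\Lambda$ is increasing, it follows that

$$\Lambda(r)>r/8\ \ \text{for }r\le2/5,\qquad\Lambda(r)>0.05\ \ \text{for }r\ge2/5. \tag{16}$$

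Write $p=\Phi(a+d)$ and $q=\Phi(a-d)$. Negating both bits or exchanging them does not change $L$, so assume $a,d\ge0$. By (G1), $L$ equals
$$L(a,d)=r\,\sigma(a+d)\,\sigma(a-d)-\int_0^r\omega(u)\,du,\qquad
\omega(u)=\frac{\exp\bigl(-\frac{a^2}{1-u}-\frac{d^2}{1+u}\bigr)}{2\pi\sqrt{1-u^2}}.$$
We regard this formula as defining $L(a,d)$ for all $a,d\ge0$.

*Step 1: the case $r\le2/5$.* Put $z=e^{-(a^2+d^2)/2}$. By (13), $\sigma(a+d)\sigma(a-d)\le z/4$. The average of $1/(1-u)$ over $[0,r]$ is less than $3/2$, so Jensen's inequality gives $\int_0^r\omega\ge rz^3/(2\pi)$. Hence
$$L\le r\max_{z\ge0}\Bigl(\frac z4-\frac{z^3}{2\pi}\Bigr)=\frac r6\sqrt{\frac\pi6}<\frac r8<\Lambda(r).$$
From now on let $r>2/5$.

*Step 2: a bound on $a$.* Put $\ell=\ln(\Phi/(1-\Phi))$, an odd function. The condition $\Pr[x=y=-1]\ge0$ reads
$$\ell(d+a)-\ell(d-a)\le2\ln(1/r).$$
By (13), $\ell'(h)=\sqrt{8/\pi}\,\big/\,E\,e^{-h^2(Y-1/2)}$. This is even, increasing in $|h|$, and at least $\sqrt{8/\pi}$. The left side above is therefore at least $2\ell(a)$, so $\ell(a)\le\ln(1/r)$. Equivalently, $a\le a_r$, where $2\Phi(a_r)-1=b$.

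Moreover $a_r^2\le\frac\pi8\ln^2(1/r)$. Using $r>2/5$ and $\ln^2(1/r)\le(1-r)^2/r$, we obtain

$$a_r^2<\tfrac13,\qquad a_r^2\le\tfrac32\,r(1-r). \tag{17}$$

*Step 3: reduction to $d=0$.* By (16) we may assume $L>0.05$. For fixed $a$ we have $L(a,d)\to0$ as $d\to\infty$, so $L(a,\cdot)$ attains a maximum, which exceeds $0.05$. Suppose it does so at some $d>0$. Put
$$\psi=-(\ln\sigma^2)',\qquad \xi=\frac{\psi(a+d)-\psi(a-d)}{4d}.$$
The vanishing of the derivative in $d$ says that $\xi\,r\sigma(a+d)\sigma(a-d)=\int_0^r\frac{\omega(u)}{1+u}du$. Thus

$$L(a,d)=\int_0^r\omega(u)\Bigl(\frac1{\xi(1+u)}-1\Bigr)du. \tag{18}$$

Let $E_h$ and $\mathrm{Var}_h$ refer to the law of $Y$ reweighted by $e^{-h^2Y}$. By (13), $\psi(h)=2hE_hY$. So $\psi$ is odd and $\psi(h)\ge h$ for $h\ge0$. The derivative of $E_hY$ with respect to $h^2$ is $-\mathrm{Var}_hY$. Hence $E_hY\le2/\pi$, and
$$\mathrm{Var}_hY\le(E_hY-\tfrac12)(1-E_hY)\le(\tfrac2\pi-\tfrac12)(1-\tfrac2\pi)<\tfrac1{20}.$$
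It follows that
$$\tfrac12\psi'(h)=E_hY-2h^2\mathrm{Var}_hY\ge\tfrac2\pi-\tfrac3{20}h^2.$$
Averaging over $[a-d,a+d]$ gives $\xi\ge\frac2\pi-\frac3{20}(a^2+d^2/3)$. There are two cases.

(i) If $a^2+d^2/2\le1/2$, then $\xi>5/9$. By (18) and (14),
$$L(a,d)\le\frac1{2\pi}\int_0^{4/5}\Bigl(\frac9{5(1+u)}-1\Bigr)\frac{du}{\sqrt{1-u^2}}=\frac{6/5-\arcsin(4/5)}{2\pi}<0.044.$$

(ii) If $a^2+d^2/2>1/2$, then $d>a$ by (17), and so $\xi=\frac{\psi(d+a)+\psi(d-a)}{4d}\ge\frac12$. The exponential in $\omega$ is at most $e^{-1/2}$. By (18) and (14),
$$L(a,d)\le e^{-1/2}\,\frac{2-\pi/2}{2\pi}<0.042.$$

Both cases are contradictions. Therefore $L\le L(a,0)$.

*Step 4: monotonicity in $a$.* With $t=2\Phi(a)-1\in[0,b]$ we have
$$2L(a,0)=\tfrac12(1+r)(1-t^2)-Q(t).$$
The derivative in $t$ is $g'(t)-(1+r)t$. For $0<a\le a_r$, let $W$ be a standard normal variable conditioned on $[0,a]$. Its density is decreasing, so $EW^2\le a^2/3$. By (5), Jensen's inequality and (17),
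$$\frac{g'(t)}t=\kappa\,E\,e^{-(\kappa^2-1)W^2/2}\ge\kappa\exp\Bigl(-\frac{ra^2}{3(1-r)}\Bigr)\ge\kappa e^{-r^2/2}>\kappa\sqrt{1-r^2}=1+r.$$
So $L(a,0)$ is strictly increasing on $[0,a_r]$. By (4), $L(a_r,0)=\gamma(r)\le\Lambda(r)$. □

**Proof of Lemma 3.** The maximizers in (3) are the $r$ with $\gamma(r)=\Lambda(r)$. Since $\gamma(0)=\gamma(1)=0$, they lie in $(0,1)$. The number $\gamma(r)$ is the loss of a pair of bits with $p=q=r/(1+r)$ that are never both 1. Step 1 therefore excludes $r\le2/5$.

On $2/5\le r\le2/3$ use $b\in[1/5,3/7]$ as the variable. We have $2\gamma=1-b-Q_r(b)$. By (G1), for any constant $t$,
$$\frac12\frac d{db}(4\gamma-ts)=-1+\lambda+\frac{e^{-a_r^2/(1-r)}+t}{\pi\sqrt b\,(1+b)}.$$
Since $a_r\ge b\sqrt{\pi/2}$, we have $a_r^2/(1-r)\ge\pi b(1+b)/4\ge0.06\pi$, so the exponential is less than $0.83$. For $0\le t\le0.1$, Lemma 1 thus bounds the right side by
$$-1+z+\frac{0.93}{\pi z(1+z^2)},\qquad z=\sqrt b.$$
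This function is convex on $(0,1]$. Its values at $z^2=1/5$ and $z^2=3/7$ are $-0.0011\ldots$ and $-0.028\ldots$. Hence, for every $t\in[0,0.1]$, the function $4\gamma-ts$ is strictly increasing in $r$ on $[2/5,2/3]$.

Suppose that a maximizer $r$ lies in $(2/5,2/3)$. Taking $t=0$ and using (15) gives $\gamma(r)<0.056$, and so
$$\theta\le\frac{2\gamma(r)}{1+s(r)/2}<\frac{0.112}{1+0.4/\pi}<0.1.$$
But a maximizer in (3) also maximizes $4\gamma-\theta s$, which contradicts the case $t=\theta$. This proves the first assertion.

For the second, note that
$$\frac1{\alpha_0(\eta)}-1=\max_{0\le r\le1}\frac{\eta\,(r-s(r))}{1+\eta s(r)},\qquad \frac{r-s(r)}4=L(0,0).$$
This maximum is attained in $(0,1)$. There $L(0,0)<\Lambda(r)$, by Step 1 if $r\le2/5$ and by Step 4 otherwise. Hence $1/\alpha_0(\eta)-1<\theta(\eta)$, that is, $\alpha(\eta)<\alpha_0(\eta)$. □
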